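\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}_d}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\title{\bf Universal inference meets rate--distortion theory: the exact cost of log-concave maximum likelihood in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-concave maximum likelihood estimator (MLE) overfits in high dimensions, and the universal likelihood ratio test built on it loses power. We determine by how much. For $n$ points in $\R^d$, let $\Lambda=-\frac d2\log(1-n^{-2/d})$. On every data set not contained in a hyperplane, the maximized log-concave log likelihood exceeds the Gaussian one by at least $n\Lambda$. As $d\to\infty$ with $d+1\le n\le e^{o(d^2)}$, the largest expected overfit per observation over all log-concave densities is asymptotic to $\Lambda$, so the Gaussian is least favorable. In the same range, the worst-case squared Hellinger risk of the MLE is asymptotic to $1-e^{-\Lambda/2}$. Against a balanced normal location mixture, the oracle universal test with $n$ held-out points has a sharp threshold, located where the Kullback--Leibler distance to log-concavity equals $\Lambda$. No other numerator has a lower threshold. These results rest on a coding theorem. Under a moment condition, and without log-concavity, we bound the maximized likelihood on both sides by a rate--distortion function for martingale couplings. For iid coordinates with finite variance and exponentially many observations, this gives an exact one-dimensional formula.
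\end{abstract}

\section{Introduction}

Log-concavity is a widely used shape constraint in density estimation. The class $\F$ of log-concave densities on $\R^d$ is infinite-dimensional, yet it admits a maximum likelihood estimator $\hat f_n$ with no tuning parameters as soon as $n\ge d+1$ \citep{cule}. The maximized likelihood also supplies the denominator for a finite-sample test of the constraint.

Much is known when $d$ is fixed. \citet{kim} find the Hellinger rate of $\hat f_n$ for $d\le3$, up to logarithms. For $d\ge4$, \citet{kur} bound the squared Hellinger risk by $C(d)\,n^{-2/(d+1)}\log n$, and they prove a minimax lower bound $c\,n^{-2/(d+1)}$ with a universal $c$. \citet{feng} show that the MLE adapts to special densities in low dimensions. Since $C(d)$ is unspecified, these results do not say how the MLE behaves when $d$ and $n$ grow together.

This matters for testing. \citet{dunn} test $H_0:f^*\in\F$ with the split likelihood ratio test of \citet{wasserman}. Partition an iid sample from $f^*$ into $\mathcal D_0$ and $\mathcal D_1$, with $|\mathcal D_0|=m$. Fit the log-concave MLE $\hat f_0$ on $\mathcal D_0$ and any density $\hat f_1$ on $\mathcal D_1$, and put
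\begin{equation}\label{eq:T}
T=\prod_{i\in\mathcal D_0}\hat f_1(X_i)/\hat f_0(X_i).
\end{equation}
The test rejects when the average of $T$ over $B$ random splits is at least $1/\alpha$. It has level $\alpha$ for all $m$ and $d$. For fixed $d$, Dunn et al.\ prove consistency under regularity conditions, and a recent preprint obtains the optimal exponential growth rate for a variant \citep{gaffke}. In simulations with normal mixtures, however, Dunn et al.\ find that the distance between the components must grow roughly exponentially in $d$. This happens even for the \emph{full oracle} $\hat f_1=f^*$, and it leads them to tests based on projections. They leave open how the power depends on the dimension, the sample size and the signal.

We show that both the estimator and the test are governed by
\[
\Lambda_{n,d}=-\frac d2\log\bigl(1-n^{-2/d}\bigr).
\]
Our starting point is an inequality that involves no randomness.

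\begin{thm}\label{thm:det}
Let $x_1,\dots,x_n\in\R^d$ not lie in a hyperplane, and let $\hat f_n$ be their log-concave MLE. For every Gaussian density $g$,
\[
\prod_{i=1}^n\hat f_n(x_i)\ \ge\ e^{n\Lambda_{n,d}}\prod_{i=1}^n g(x_i).
\]
\end{thm}

Thus Gaussian data are overfitted by at least $\Lambda_{n,d}$ per observation. Our main result is that this is asymptotically exact and that no log-concave density is worse. It gives the worst-case risk of the MLE with its sharp constant: as $d\to\infty$ with $d+1\le n\le e^{o(d^2)}$,
\[
\sup_{f\in\F}\E\,h^2(\hat f_n,f)\ \sim\ 1-\bigl(1-n^{-2/d}\bigr)^{d/4},
\qquad\text{where } h^2(f,g)=1-\int\sqrt{fg}.
\]
In the same range we locate the detection threshold of the test for the normal mixture. With polynomially many observations, the components must be a distance $d^{(1/2+o(1))d}$ apart.

The closest earlier results concern the convex hull of the sample, which is the support of $\hat f_n$. \citet{groemer} shows that ellipsoids minimize its expected relative volume among convex bodies. \citet{barany} bound the volume of any polytope with $n$ vertices in a ball. \citet{dyer} find the exponential number of points needed to fill a cube, and \citet{bonnet} find the transition for the ball, at $n=(d/2\lambda)^{d/2}$. The likelihood is a different problem, because the MLE also chooses its height at every observation after seeing the data.

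Our proofs use no bracketing entropy. They borrow three devices. The first is the computation of entropy through the triangular maps of \citet{knothe}, as in the transport inequality of \citet{talagrand} and the proof of the entropy power inequality by \citet{rioul}. The second is the composition of such a map with a Gaussian channel, which appears in the information-constrained transport inequality of \citet{bai}. The third is soft covering \citep{wyner,liu}.

Section~\ref{sec:mle} writes the maximized likelihood as an entropy. Section~\ref{sec:rd} states the coding theorem. Section~\ref{sec:risk} derives the worst-case risk, and Section~\ref{sec:power} derives the power of the test. Complete proofs are in Appendix~\ref{app}.

\section{The Likelihood of the Log-concave MLE}\label{sec:mle}

We write $H(Y)$ or $H(f)$ for differential entropy, with $H(Y)=-\infty$ if $Y$ has no density, and $I(X;Y)$ for mutual information. The standard normal density $\phi_d$ has entropy $\gamma_d=\frac d2\log(2\pi e)$. The letter $C$ denotes universal constants. We often use the bound $\Lambda_{n,d}\ge\frac d2n^{-2/d}$.

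For a distribution $Q$ with finite second moment, define
\[
\HH(Q)=\inf_{f\in\F}\int(-\log f)\,dQ .
\]
If $P_n$ is the empirical distribution of the sample, then $-n\HH(P_n)$ is the maximized log likelihood. We have $\HH(Q)=-\infty$ when $Q$ is supported on a hyperplane.

Otherwise, Theorem~2.2 and Remark~2.3 of \citet{dss} show that the infimum is finite and is attained at a density $f_Q$, the log-concave projection. They also give $\HH(Q)=H(f_Q)$, and $\int\psi f_Q\le\int\psi\,dQ$ for all convex $\psi$. Call $(X,Y)$ a \emph{martingale pair} if $\E[X\mid Y]=Y$. By the theorem of \citet{strassen}, the last inequality is equivalent to the existence of a martingale pair with $X\sim Q$ and $Y\sim f_Q$. Conversely, any martingale pair with $X\sim Q$ satisfies
\[
H(Y)\le-\E\log f_Q(Y)\le-\E\log f_Q(X),
\]
by the inequalities of Gibbs and Jensen. Hence
\begin{equation}\label{eq:dual}
\HH(Q)=\max\{H(Y):\ X\sim Q,\ \E[X\mid Y]=Y\}.
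\end{equation}
So the MLE is the distribution of largest entropy that can be obtained by averaging the data. When $Q=P_n$, the variable $X$ takes at most $n$ values and carries at most $\log n$ nats about $Y$. The next section shows that this limit on information accounts for the overfit.

\section{A Rate--Distortion Formula}\label{sec:rd}

Let $X_1,\dots,X_n$ be iid from a distribution $P$ with finite, nonsingular covariance. We do not assume that $P$ is log-concave. For $N\ge1$, define
\[
\HH_N(P)=\sup\bigl\{H(Y):\ X\sim P,\ \E[X\mid Y]=Y,\ \PP(X\in\cdot\mid Y)\le N P\ \text{ a.s.}\bigr\}.
\]
This is \eqref{eq:dual} for the population, with the information density of $(X,Y)$ capped at $\log N$. It is a distortion--rate function in which $Y$ reconstructs $X$ and the distortion is the loss of entropy.

\subsection{Assumption}

One half of the result requires that the spread of $P$ not come from very rare events.

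\begin{assumption}\label{as:kappa}
\emph{(Comparable moments)} There is $\kappa\ge1$ such that $\operatorname{Var}(\ip uX)^{1/2}\le\kappa\,\E|\ip u{X-\E X}|$ for $X\sim P$ and all $u\in\R^d$.
\end{assumption}

\citet{barber} use a similar quantity to study the continuity of log-concave projection. Every log-concave $P$ satisfies Assumption~\ref{as:kappa} with $\kappa=4$, because a log-concave density on $\R$ with unit variance is bounded by one \citep[Lemma~5.5]{lovasz}.

\subsection{Result and Proof Sketch}

\begin{thm}\label{thm:rd}
\emph{(a)} For all $n$ and $d$, \ $\E\exp\{\HH(P_n)/d\}\le\exp\{\HH_n(P)/d\}$.

\emph{(b)} Suppose Assumption~\ref{as:kappa} holds. Let $\delta\in(0,1)$ and $K=(40\kappa d/\delta)^{14}$. If $n\ge K$, then with probability at least $1-(\delta/d)^2$,
\[
\HH(P_n)\ge\HH_{n/K}(P)-\delta .
\]
\end{thm}

The two bounds differ by a polynomial factor in the sample size, while the sample sizes of interest are exponential in $d$. We have not tried to reduce the exponent $14$.

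\begin{proof}[Proof sketch]
For (a), represent the MLE of every possible sample as the image of one Gaussian vector $\Theta$ under a monotone map, and average these maps over samples. Averaging cannot decrease the entropy. The average reconstructs a variable $X$ that is selected from the sample, and selecting one of $n$ observations inflates probabilities by at most a factor $n$. This parallels the Brunn--Minkowski inequality for random sets of \citet{vitale}.

For (b), fix a pair that is feasible for $\HH_{n/K}(P)$. Importance sampling expresses most values of $Y$ as weighted averages of the observations, up to a small error. After a slight shrinkage, convexity absorbs that error. The weights do not depend on the fitted density, so no union bound over $\F$ is needed.
\end{proof}

\subsection{An Exact Limit for Independent Coordinates}

Let $p$ be a distribution on $\R$ with variance $\sigma^2\in(0,\infty)$. For $R>0$, define the one-dimensional quantity
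\[
\Phi_p(R)=\sup\{H(Y):\ X\sim p,\ \E[X\mid Y]=Y,\ I(X;Y)\le R\}.
\]

\begin{thm}\label{thm:prod}
Let $P=p^{\otimes d}$. If $d\to\infty$ and $(\log n)/d\to R\in(0,\infty)$, then $\HH(P_n)/d\to\Phi_p(R)$ in probability. The function $\Phi_p$ is concave and nondecreasing, and
\begin{equation}\label{eq:phi}
\HH(p)\le\Phi_p(R)-\tfrac12\log(1-e^{-2R})\le\tfrac12\log(2\pi e\sigma^2).
\end{equation}
\end{thm}

For Gaussian $p$ the two sides of \eqref{eq:phi} agree. The factor $1-e^{-2R}$ is then the fraction of the variance that an optimal rate-$R$ code for a Gaussian source retains. This is the origin of $\Lambda_{n,d}$.

\section{Worst-case Risk of the Log-concave MLE}\label{sec:risk}

The Gaussian channel can be transported to any distribution, and it loses no more entropy there than it does at the Gaussian. Combined with the argument for Theorem~\ref{thm:rd}(b), this gives the following bound.

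\begin{thm}\label{thm:upper}
Suppose Assumption~\ref{as:kappa} holds. Let $\delta\in(0,1)$ and $\beta\in(0,1/8]$ satisfy
\[
14\log(40\kappa d/\delta)\le\beta^2\min(\log n,d).
\]
Then with probability at least $1-(\delta/d)^2$, \ $\HH(P)-\HH(P_n)\le e^{16\beta}\Lambda_{n,d}+\delta$.
\end{thm}

Suppose that $d\to\infty$, that $\kappa\le d^{O(1)}$, and that $\log d\ll\log n\ll d^2$. We may then take $\delta=n^{-2/d}\le2\Lambda_{n,d}/d$ and let $\beta\to0$. With probability at least $1-n^{-4/d}/d^2$,
\begin{equation}\label{eq:asym}
\HH(P)-\HH(P_n)\le(1+o(1))\Lambda_{n,d},
\end{equation}
where the $o(1)$ term depends only on $n$, $d$ and $\kappa$.

For a sample from $f\in\F$, the overfit per observation is
\[
d_X^2(\hat f_n,f)=\frac1n\sum_{i=1}^n\log\frac{\hat f_n(X_i)}{f(X_i)} .
\]
This is the loss used by \citet{feng}. It dominates $\KL(\hat f_n\|f)$.

\begin{thm}\label{thm:risk}
Let $d\to\infty$ with $n\ge d+1$ and $\log n=o(d^2)$.

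\emph{(a)} $\sup_{f\in\F}\E\,d_X^2(\hat f_n,f)\sim\Lambda_{n,d}$. Gaussian densities attain this asymptotically.

\emph{(b)} $\sup_{f\in\F}\E\,h^2(\hat f_n,f)\sim1-e^{-\Lambda_{n,d}/2}$. The uniform density on a ball attains this asymptotically.

\emph{(c)} If $\log n=o(d)$, then also $\inf_{f\in\F}\E\,d_X^2(\hat f_n,f)\sim\Lambda_{n,d}$.
\end{thm}

Within this range, the MLE is uniformly consistent in Hellinger distance if and only if $n^{2/d}/d\to\infty$. Its worst-case risk is then asymptotic to $\frac d4n^{-2/d}$. At $n=(d/2\lambda)^{d/2}$, the worst-case risk tends to $1-e^{-\lambda/2}$. Part (c) resembles Wilks' theorem: with subexponential samples, the expected log likelihood ratio does not depend on the true density to first order.

Some upper limit on $n$ is needed. Once $\log n\ge d^2\log d$, the lower bound $c\,n^{-2/(d+1)}$ of \citet{kur} is of larger order than $\Lambda_{n,d}$.

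\section{Power of the Full-dimensional Universal Test}\label{sec:power}

Let the true distribution $P$ have a density $f^*$ with finite covariance and finite entropy. We measure the signal by
\[
D=\inf_{f\in\F}\KL(f^*\|f)=\HH(P)-H(f^*).
\]
In limit statements, $\alpha$ and $B$ are fixed, while $m$ and $f^*$ may vary with $d$. The size of $\mathcal D_1$ is arbitrary. With $P_m$ the empirical distribution on $\mathcal D_0$, the statistic \eqref{eq:T} satisfies
\begin{equation}\label{eq:logT}
\frac1m\log T=\HH(P_m)+\frac1m\sum_{i\in\mathcal D_0}\log\hat f_1(X_i).
\end{equation}

\subsection{General Alternatives}

\begin{thm}\label{thm:power}
\emph{(a)} Suppose $f^*\le Ag$ for a Gaussian density $g$ and a constant $A$. For every $d$, every $m\ge d+1$, every numerator and every $B$, the power is at most $\alpha\,(Ae^{-\Lambda_{m,d}})^m$.

\emph{(b)} Let $d\to\infty$ with $\log d\ll\log m\ll d^2$, and let Assumption~\ref{as:kappa} hold with $\kappa\le d^{O(1)}$. Suppose that for a fixed $\varepsilon>0$, with probability tending to one,
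\[
D-\KL(f^*\|\hat f_1)\ge(1+\varepsilon)\Lambda_{m,d}
\qquad\text{and}\qquad
\operatorname{Var}_{X\sim f^*}\bigl(\log\hat f_1(X)\bigr)\le\sqrt m .
\]
Then the power tends to one.
\end{thm}

In part (b), the signal pays for the error of the numerator and for the overfit of the denominator. The next example shows that $\Lambda_{m,d}$ cannot be replaced by a smaller multiple of itself.

\subsection{Example: A Sharp Threshold for the Normal Mixture}

Consider the main example of \citet{dunn},
\[
f^*(x)=\tfrac12\phi_d(x)+\tfrac12\phi_d(x-\mu),\qquad\|\mu\|>2 .
\]

\begin{thm}\label{thm:mix}
For this mixture, $D$ depends only on $\|\mu\|$, and $|D-\log\|\mu\||\le3$. Theorem~\ref{thm:power}(a) holds with $A=2+\|\mu\|$. Let $d\to\infty$ with $m\ge d+1$ and $\log m=o(d^2)$, and fix $\varepsilon>0$.

\emph{(a)} If $D\le(1-\varepsilon)\Lambda_{m,d}$, then the power tends to zero for every numerator.

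\emph{(b)} If $D\ge(1+\varepsilon)\Lambda_{m,d}$, then the power of the full oracle test tends to one.
\end{thm}

Table~\ref{tab} lists the resulting thresholds. Even a fixed mixture requires $d^{(1/2+o(1))d}$ observations, although its failure of log-concavity is visible in a single projection.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline\hline
Held-out sample size $m$ & $\Lambda_{m,d}$ to first order & Critical separation $\|\mu\|$\\
\hline
$d^{a}$, $a>1$ & $\frac12d\log d$ & $d^{(1/2+o(1))d}$\\
$\exp(d^{a})$, $0<a<1$ & $\frac{1-a}2d\log d$ & $d^{((1-a)/2+o(1))d}$\\
$e^{Rd}$ & $-\frac d2\log(1-e^{-2R})$ & $(1-e^{-2R})^{-d/2+o(d)}$\\
$(d/2\lambda)^{d/2}$ & $\lambda$ & where $D=\lambda$\\
\hline
\end{tabular}
\caption{Detection threshold of the full oracle test for the normal mixture as $d\to\infty$.}
\label{tab}
\end{table}

\subsection{Example: Independent Coordinates}

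When every coordinate violates log-concavity, $D$ grows linearly in $d$. The test still needs exponentially many observations, and Theorem~\ref{thm:prod} identifies the exponent.

\begin{cor}\label{cor}
Let $f^*=p^{\otimes d}$, where the density $p$ has finite variance and finite entropy and is not almost everywhere equal to a log-concave density. There is a unique $R^*\in(0,\infty)$ with $\Phi_p(R^*)=H(p)$. Suppose $(\log m)/d\to R\in(0,\infty)$ as $d\to\infty$. If $R<R^*$, then the power tends to zero for every numerator. If $R>R^*$, then the power of the full oracle test tends to one.
\end{cor}

\section{Conclusion}

In high dimensions, the log-concave MLE behaves like an optimal lossy code with $n$ codewords. This description gives its worst-case risk to first order, and it gives the detection threshold of the universal test in two families of alternatives. It also supports the turn to projections by \citet{dunn}. In both families the loss of power comes from the denominator, so a better numerator cannot repair it.

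Several questions remain. Our sharp statements are limits as $d\to\infty$. The finite-sample bounds hold for all $d$, but we do not expect them to be tight for the small dimensions used in simulations. Our methods do not give the sharp constant when $\log n$ is of order $d^2$ or larger. Finally, all of our lower bounds concern the MLE and tests that use it as a denominator. They do not apply to other estimators or other valid tests.

\appendix

\section{Proofs}\label{app}

An invertible affine change of variables shifts $H$, $\HH$ and $\HH_N$ by the same constant and preserves $\kappa$. We may therefore assume, when convenient, that a distribution is \emph{isotropic}, with mean zero and identity covariance. We use the maximum entropy bound $H(Y)\le\gamma_d+\frac d2\log(\E\|Y\|^2/d)$ and the following published results.

\begin{itemize}
\item[(F1)] For $f\in\F$, we have $0\le H(f)+\log\sup f\le d$ \citep{bobkov}.
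\item[(F2)] If $X$ has a log-concave density and $\pi$ is a nonzero, nonnegative polynomial of degree at most two, then $\PP(\pi(X)\le t^2\E\pi(X))\le Ct$ for $t>0$ \citep[Theorem~8]{carbery}. In particular, the positive part of $\log\{\E\pi(X)/\pi(X)\}$ has second moment at most $C$.
\item[(F3)] Every isotropic $f\in\F$ has $\sup f\le C^d$ \citep{klartag}. We use this only for Theorem~\ref{thm:risk}(c).
\item[(F4)] If two distributions in convex order depend measurably on a parameter, then a martingale pair with these marginals can be chosen measurably in the parameter \citep{leskela}.
\end{itemize}

\subsection{Triangular Maps}

Throughout, $\Theta\sim N(0,I_d)$. Call a Borel map $\Psi:\R^d\to\R^d$ \emph{triangular} if $\E\|\Psi(\Theta)\|^2<\infty$ and each $\Psi_j$ depends only on $\theta_1,\dots,\theta_j$ and is nondecreasing in $\theta_j$. The derivative $\partial_j\Psi_j$ exists almost everywhere. Put
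\[
J(\Psi)=\exp\Bigl\{\frac1d\sum_{j=1}^d\E\log\partial_j\Psi_j(\Theta)\Bigr\}.
\]
The next lemma collects standard properties of such maps.

\begin{lem}\label{lem:tri}
\emph{(a)} $J(\Psi)\le\E\ip{\Theta}{\Psi(\Theta)}/d$.

\emph{(b)} If $J(\Psi)>0$, then $H(\Psi(\Theta))=\gamma_d+d\log J(\Psi)$. Every distribution with finite second moment and finite entropy is the law of $\Psi(\Theta)$ for a triangular $\Psi$ with $J(\Psi)>0$.

\emph{(c)} Let $\Psi^W$ be a random triangular map, with $W$ independent of $\Theta$ and $\E\|\Psi^W(\Theta)\|^2<\infty$. Then $\bar\Psi(\theta)=\E\Psi^W(\theta)$ is triangular, after modification on a null set, and $J(\bar\Psi)\ge\E J(\Psi^W)$.
\end{lem}

\begin{proof}
(a) For a nondecreasing, square integrable function $\psi$ of one variable, Fubini's theorem gives $\E[\Theta_1\psi(\Theta_1)]=\int\phi_1\,d\psi\ge\E\psi'(\Theta_1)$. Apply this in each coordinate and use Jensen's inequality. This also shows that $J(\Psi)$ is well defined in $[0,\infty)$.

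(b) If $\psi'>0$ almost everywhere, then $\psi$ is injective, and $\psi(\Theta_1)$ has a density $q$ with $q(\psi)\psi'=\phi_1$ almost everywhere. Apply this successively to $\Psi_j$, conditionally on the earlier coordinates. It follows that $\Psi(\Theta)$ has a density $q$ with $q(\Psi)\prod_j\partial_j\Psi_j=\phi_d$ almost everywhere. Taking logarithms and expectations gives the formula.

Conversely, given a density, build $\Psi_j$ by composing its $j$th conditional quantile function with the normal distribution function. The conditional distribution function is differentiable almost surely at the sampled point, so the chain rule gives the same identity. Finite entropy then gives $J(\Psi)>0$.

(c) By monotonicity, $\bar\Psi_j$ is finite for almost every $(\theta_1,\dots,\theta_{j-1})$ and all $\theta_j$. Let $u^W(j,\theta)=\partial_j\Psi^W_j(\theta)$ and $\bar u(j,\theta)=\partial_j\bar\Psi_j(\theta)$. Fatou's lemma, applied to difference quotients, gives $\bar u\ge\E u^W$ almost everywhere. Let $\nu$ be the law of $(j,\Theta)$, with $j$ uniform on $\{1,\dots,d\}$. For $t>0$, Jensen's inequality gives
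\[
J(\Psi^W)\exp\Bigl\{-\int\log(\bar u+t)\,d\nu\Bigr\}\le\int\frac{u^W}{\bar u+t}\,d\nu .
\]
The right side has mean at most one. Take expectations and let $t\downarrow0$.
\end{proof}

\begin{lem}\label{lem:channel}
Let $(X,X')$ be a square integrable martingale pair with $H(X')>-\infty$, and let $\rho\in(0,1)$. Put $Z=\rho\Theta+\sqrt{1-\rho^2}\,W$, where $W\sim N(0,I_d)$ is independent of $\Theta$. There is a Markov chain $X-X'-Z-\Theta-Y$ such that $(X,Y)$ is a martingale pair and
\[
H(Y)\ge H(X')+d\log\rho .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:tri}(b), we can realize $X'$ as $\Psi(Z)$. Draw $X$ from its conditional law given $X'$. The map $\Psi^W(\theta)=\Psi(\rho\theta+\sqrt{1-\rho^2}\,W)$ is triangular for almost every $W$, and $\E\log J(\Psi^W)=\log\rho+\log J(\Psi)$. Let $Y=\bar\Psi(\Theta)$. Then $Y=\E[X\mid\Theta]$, so $\E[X\mid Y]=Y$. Lemma~\ref{lem:tri}(c) and Jensen's inequality give $J(\bar\Psi)\ge\rho J(\Psi)$. Now apply Lemma~\ref{lem:tri}(b).
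\end{proof}

\subsection{Lower Bounds on the Likelihood}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Assume that $P_n$ is isotropic. The largest Gaussian log likelihood is then $-n\gamma_d$, so we must show that $\HH(P_n)\le\gamma_d-\Lambda_{n,d}$.

Write $Y=\Psi(\Theta)\sim\hat f_n$, and draw $X\sim P_n$ given $Y$ so that $\E[X\mid\Theta]=Y$. Put $\rho=\E\ip X\Theta/d=\E\ip Y\Theta/d$. Lemma~\ref{lem:tri} gives $\rho>0$ and
\[
\HH(P_n)=H(Y)\le\gamma_d+d\log\rho .
\]
On the other hand, $\E\|\Theta-\rho X\|^2=d(1-\rho^2)$, and $X$ takes at most $n$ values. Therefore
\[
\log n\ge I(X;\Theta)\ge\gamma_d-H(\Theta-\rho X)\ge-\tfrac d2\log(1-\rho^2).
\]
Hence $\rho^2\le1-n^{-2/d}$, which is $d\log\rho\le-\Lambda_{n,d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rd}(a)]
Let $W=(X_1,\dots,X_n)$ be independent of $\Theta$. If the sample does not lie in a hyperplane, let $\Psi^W$ be the conditional quantile map with $\Psi^W(\Theta)\sim\hat f_n$ given $W$. Otherwise let $\Psi^W$ be constant and equal to the sample mean. In both cases,
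\[
J(\Psi^W)=\exp\{(\HH(P_n)-\gamma_d)/d\}.
\]
By (F4), we can draw $X$ so that $X\sim P_n$ given $W$, and $\E[X\mid W,\Theta]=\Psi^W(\Theta)$. Then $X\sim P$ and $\E[X\mid\Theta]=\bar\Psi(\Theta)=:Y$. Since $X$ is one of the observations, every Borel set $A$ satisfies
\[
\PP(X\in A\mid\Theta)\le\sum_{i=1}^n\PP(X_i\in A\mid\Theta)=nP(A).
\]
Conditioning on $Y$ shows that $(X,Y)$ is feasible for $\HH_n(P)$. If $\E J(\Psi^W)=0$, there is nothing to prove. Otherwise, parts (b) and (c) of Lemma~\ref{lem:tri} give $e^{H(Y)/d}\ge\E e^{\HH(P_n)/d}$.
\end{proof}

\subsection{Upper Bounds on the Likelihood}

For a pair $(X,Y)$ with joint law $P_{XY}$ and marginals $P$ and $Q$, define
\[
\tau_N(X;Y)=\sup_A\{P_{XY}(A)-N(P\otimes Q)(A)\}.
\]
This is an $f$-divergence, so it does not increase when $X$ and $Y$ are passed separately through Markov kernels. It vanishes for pairs that are feasible for $\HH_N(P)$. If $P_{XY}$ has density $k$ with respect to $P\otimes Q$, then $\tau_N(X;Y)\le\PP(k(X,Y)>N)$.

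\begin{lem}\label{lem:cover}
Suppose Assumption~\ref{as:kappa} holds. Let $\delta\in(0,1)$, $K=(40\kappa d/\delta)^{14}$ and $1\le N\le n/K$. Let $(X,Y)$ be a martingale pair with $X\sim P$ and $\tau_N(X;Y)\le1/K$. Then $\HH(P_n)\ge H(Y)-\delta$ with probability at least $1-(\delta/d)^2$.
\end{lem}

\begin{proof}
Assume that $P$ is isotropic, and write $\tau=\tau_N(X;Y)$. Put
\[
\eta=\Bigl(\frac{\delta}{22\kappa d}\Bigr)^2,\qquad r=\frac1{4\kappa},\qquad
\xi=\sqrt\tau+\sqrt{N/n}\le2K^{-1/2}\le\frac{\eta^3}{20\kappa d}.
\]
When the MLE exists, let $V=\log(\sup\hat f_n/\hat f_n)$. This function is convex and nonnegative. Write $P_nV=n^{-1}\sum_iV(X_i)$. Since $\HH(P_n)=H(\hat f_n)$, fact (F1) gives
\begin{equation}\label{eq:V}
\HH(P_n)=P_nV+\log\int e^{-V},\qquad 0\le P_nV\le d .
\end{equation}

\textbf{Step 1:} \textit{With probability at least $1-\eta/2$, the MLE exists and $V(z)\le2d$ whenever $\|z\|\le r$.}

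Let $\bar X$ be the sample mean, and let $U=\sup_{\|u\|\le1}(P-P_n)|\ip u\cdot|$. Symmetrization and contraction give $\E U\le2\sqrt{d/n}$. Also $\E\|\bar X\|\le\sqrt{d/n}$. So $U+3\|\bar X\|\le1/(2\kappa)$, except with probability at most $10\kappa\sqrt{d/n}\le\eta/2$. On this event, every unit vector $u$ satisfies
\[
\frac1{2n}\sum_i|\ip u{X_i-\bar X}|\ge\frac12\Bigl(\frac1\kappa-U-\|\bar X\|\Bigr)\ge r+\|\bar X\| .
\]
In particular, the sample does not lie in a hyperplane. The left side is the support function of the convex set $\{n^{-1}\sum_ia_i(X_i-\bar X):|a_i|\le1/2\}$. That set therefore contains $z-\bar X$ whenever $\|z\|\le r$. With the corresponding coefficients $a_i$ and their mean $\bar a$,
\[
z=\sum_i\frac{1+a_i-\bar a}{n}\,X_i .
\]
The weights lie in $[0,2/n]$ and sum to one, so $V(z)\le2P_nV\le2d$.

The ball of radius $r$ contains a cube of side $1/(2\kappa\sqrt d)$. On the same event, \eqref{eq:V} thus gives $\HH(P_n)\ge-2d-d\log(2\kappa\sqrt d)\ge\gamma_d-6\kappa d^2$. This proves the lemma when $\Delta:=\gamma_d-H(Y)$ exceeds $6\kappa d^2$. Since $\E\|Y\|^2\le d$, we may now assume that $0\le\Delta\le6\kappa d^2$.

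\textbf{Step 2:} \textit{Most values of $Y$ are close to weighted averages of the observations.}

Let $Q$ be the law of $Y$. Let $k$ be the density of the absolutely continuous part of $P_{XY}$ with respect to $P\otimes Q$, and let $k_N=\min(k,N)$. The measure $\nu=P_{XY}-k_N\,(P\otimes Q)$ satisfies $0\le\nu\le P_{XY}$ and has mass $\tau$. Define
\[
w_i(y)=\frac{k_N(X_i,y)}n,\qquad S(y)=\sum_iw_i(y),\qquad M(y)=\sum_iw_i(y)X_i .
\]
Almost surely, $\int w_i\,dQ\le1/n$ for each $i$. The martingale property and the Cauchy--Schwarz inequality bound the biases:
\[
\int|\E S(y)-1|\,dQ(y)=\tau,\qquad
\int\|\E M(y)-y\|\,dQ(y)\le\int\|x\|\,d\nu\le\sqrt{\tau d}.
\]
Since $k_N^2\le Nk_N$, the variances satisfy
\[
\int\operatorname{Var}S(y)\,dQ(y)\le\frac Nn,\qquad
\int\E\|M(y)-\E M(y)\|^2\,dQ(y)\le\frac{Nd}n .
\]
Consequently $\E\int|S-1|\,dQ\le\xi$ and $\E\int\|M(y)-y\|\,dQ(y)\le\sqrt d\,\xi$. Consider the random set
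\[
G=\{y:\ |S(y)-1|\le\eta/2,\ \|M(y)-y\|\le\eta r/2\},
\]
and put $\omega=Q(G^c)$. Markov's inequality gives $\E\omega\le10\kappa\sqrt d\,\xi/\eta\le\eta^2/2$. So $\omega\le\eta$ with probability at least $1-\eta/2$. From now on, fix a sample for which this event and the event of Step~1 both hold. Such samples have probability at least $1-\eta\ge1-(\delta/d)^2$.

\textbf{Step 3:} \textit{Shrink and use convexity.}

For $y\in G$, put $b=1-(1-\eta)S(y)\in[\eta/2,2\eta]$ and $z=(1-\eta)(y-M(y))/b$. Then $\|z\|\le r$, and
\[
(1-\eta)y=\sum_i(1-\eta)w_i(y)X_i+bz
\]
is a convex combination. Hence $V((1-\eta)y)\le(1-\eta)\sum_iw_i(y)V(X_i)+4\eta d$. Let $Y'\sim Q(\cdot\mid G)$. Integrating over $y$ gives
\[
\E V((1-\eta)Y')\le\frac{1-\eta}{1-\omega}P_nV+4\eta d\le P_nV+4\eta d .
\]
Gibbs' inequality states that $\log\int e^{-V}\ge H((1-\eta)Y')-\E V((1-\eta)Y')$. With \eqref{eq:V}, this yields
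\begin{equation}\label{eq:step3}
\HH(P_n)\ge H(Y')+d\log(1-\eta)-4\eta d\ge H(Y')-6\eta d .
\end{equation}

\textbf{Step 4:} \textit{Conditioning on $G$ costs little entropy.}

Suppose $\omega>0$, and let $Y''\sim Q(\cdot\mid G^c)$. Then
\[
H(Y)=(1-\omega)H(Y')+\omega H(Y'')-\omega\log\omega-(1-\omega)\log(1-\omega).
\]
Since $\E\|Y''\|^2\le d/\omega$, we have $H(Y'')\le\gamma_d+\frac d2\log(1/\omega)$. Both $-\omega\log\omega$ and $-(1-\omega)\log(1-\omega)$ are at most $\sqrt\omega$. Therefore
\[
\gamma_d-H(Y')\le\frac{\Delta+(d/2+2)\sqrt\omega}{1-\omega}\le(1+2\eta)\Delta+5d\sqrt\eta .
\]
This bound also holds when $\omega=0$. Combining it with \eqref{eq:step3},
\[
H(Y)-\HH(P_n)\le12\kappa d^2\eta+11d\sqrt\eta\le\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rd}(b)]
Apply Lemma~\ref{lem:cover} with $N=n/K$ to a sequence of feasible pairs whose entropies increase to $\HH_N(P)$. The resulting events decrease to the stated event.
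\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K$ be as in Lemma~\ref{lem:cover}. Put $N=n/K$, $s=\log K$ and $u=\min(\log n,d)$, so that $s\le\beta^2u$ and $N\ge1$. Put $t_0=\log n-4\beta u\ge\frac12\log n$, and choose $\rho^2=1-e^{-2t_0/d}$. Note that $\rho^2d\le2u$.

Apply Lemma~\ref{lem:channel} to a pair that attains \eqref{eq:dual} for $P$. We obtain a martingale pair $(X,Y)$ with
\[
H(Y)\ge\HH(P)-\lambda(t_0),\qquad\text{where }\lambda(t)=-\tfrac d2\log(1-e^{-2t/d}).
\]
The logarithm of the density of $(Z,\Theta)$ with respect to the product of its marginals is
\[
t_0+\tfrac12\bigl(\|Z\|^2-\|W\|^2\bigr)=t_0+\rho\sum_{j=1}^dA_jA'_j .
\]
Here $A_j$ and $A'_j$ are the standardized versions of $Z_j-W_j$ and $Z_j+W_j$, which are independent standard normals. For $v^2\le1/2$, we have $\E e^{vA_jA'_j}=(1-v^2)^{-1/2}\le e^{v^2}$. Chernoff's bound with $v=\sqrt{s/d}$ gives
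\[
\PP\Bigl(\sum_jA_jA'_j>2\sqrt{ds}\Bigr)\le e^{-s}.
\]
Moreover $\log N-t_0=4\beta u-s\ge3\beta u\ge2\rho\sqrt{ds}$. It follows that $\tau_N(X;Y)\le\tau_N(Z;\Theta)\le1/K$. Lemma~\ref{lem:cover} now gives $\HH(P)-\HH(P_n)\le\lambda(t_0)+\delta$ with the required probability.

It remains to compare $\lambda(t_0)$ with $\lambda(\log n)=\Lambda_{n,d}$. Since $\lambda(t)\ge\frac d2e^{-2t/d}$, for $t\ge\frac12\log n$ we have
\[
-\frac{\lambda'(t)}{\lambda(t)}\le\frac{2/d}{1-e^{-2t/d}}\le\frac2d+\frac1t\le\frac4u .
\]
Integrating over $[t_0,\log n]$ gives $\lambda(t_0)\le e^{16\beta}\Lambda_{n,d}$.
\end{proof}

\subsection{Independent Coordinates}

\begin{proof}[Proof of Theorem~\ref{thm:prod}]
\textbf{Step 1:} \textit{Properties of $\Phi_p$.}
A mixture of the laws of martingale pairs with $X\sim p$ is again such a law. Under mixing, $H(Y)$ is concave, and $I(X;Y)$ is convex because the law of $X$ is fixed. So $\Phi_p$ is concave. It is nondecreasing by definition, and it is at most $\HH(p)$ by \eqref{eq:dual}. Lemma~\ref{lem:channel} with $\rho^2=1-e^{-2R}$ gives the lower bound in \eqref{eq:phi}, since $I(X;Y)\le I(Z;\Theta)=R$. Hence $\Phi_p$ is finite and continuous on $(0,\infty)$.

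\textbf{Step 2:} \textit{Upper bound.}
Let $(X,Y)$ be feasible for $\HH_n(P)$. Its coordinates $(X^{(j)},Y^{(j)})$ form martingale pairs. Independence of the $X^{(j)}$ gives $\sum_jI(X^{(j)};Y^{(j)})\le I(X;Y)\le\log n$. Also $H(Y)\le\sum_jH(Y^{(j)})$. Mixing the $d$ coordinate pairs shows that $\HH_n(P)\le d\,\Phi_p(d^{-1}\log n)$. By Theorem~\ref{thm:rd}(a), the variable $U_d=e^{\HH(P_n)/d}$ satisfies $\limsup\E U_d\le c:=e^{\Phi_p(R)}$.

\textbf{Step 3:} \textit{Lower bound.}
Fix $\varepsilon>0$. By continuity, there are $R'<R$ and a one-dimensional martingale pair $(X,X')$ with $X\sim p$, $I(X;X')\le R'$ and $H(X')\ge\Phi_p(R)-\varepsilon$. Apply Lemma~\ref{lem:channel} with $\rho=e^{-\varepsilon}$. The new pair has $H(Y)\ge\Phi_p(R)-2\varepsilon$ and $I(X;Y)\le R'$. By data processing for the $\chi^2$ divergence, it has a density $k$ with respect to the product of its marginals, and $\E k(X,Y)\le1/(1-\rho^2)$. Thus $\log k(X,Y)$ has mean at most $R'$ and a finite exponential moment.

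Take $d$ independent copies of this pair, and let $N=e^{(R+R')d/2}$. By Chernoff's bound, $\tau_N$ is exponentially small in $d$. Jensen's inequality gives $\E|\ip u{X-\E X}|\ge\max_j|u_j|\,\E|X^{(1)}-\E X^{(1)}|$ for $X\sim P$, so Assumption~\ref{as:kappa} holds with $\kappa=O(\sqrt d)$. Lemma~\ref{lem:cover} with $\delta=1/2$ therefore applies for large $d$. It gives $\HH(P_n)/d\ge\Phi_p(R)-3\varepsilon$ with probability tending to one.

Since $U_d\ge0$, we conclude that $\E(c-U_d)_+\to0$. Then $\E|U_d-c|=\E(U_d-c)+2\E(c-U_d)_+\to0$, which proves the convergence. Finally, apply Theorem~\ref{thm:det} with the Gaussian density that has the mean and covariance of $P$. Taking logarithms, dividing by $nd$ and passing to the limit gives the upper bound in \eqref{eq:phi}.
\end{proof}

\subsection{Worst-case Risk}

For small samples we use simplices. The functional $\HH$ is concave, since it is an infimum of linear functionals. Barycentric coordinates give a martingale pair in which $X$ is a uniform vertex of a simplex and $Y$ is uniform on the simplex. So \eqref{eq:dual} implies
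\begin{equation}\label{eq:simplex}
\HH(P_n)\ge\binom n{d+1}^{-1}\sum_{|S|=d+1}\log\vol\bigl(\operatorname{conv}\{X_i:i\in S\}\bigr).
\end{equation}
Note also that $\Lambda_{n,d}\sim\frac d2\log d$ when $n\ge d+1$ and $\log n\le\log^2d$.

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Write $\Lambda=\Lambda_{n,d}$, and assume that $f$ is isotropic. We have $\E\,d_X^2(\hat f_n,f)=H(f)-\E\HH(P_n)$ and $\HH(P)=H(f)\le\gamma_d$.

(a) For Gaussian $f$, Theorem~\ref{thm:det} gives $d_X^2(\hat f_n,f)\ge\Lambda$ almost surely.

For the upper bound, write the volume of a sample simplex as $\prod_{k=1}^d\zeta_k/d!$. Here $\zeta_k$ is the distance from a vertex to the affine hull of the preceding vertices, when that hull has codimension $k$. Given the preceding vertices, $\zeta_k^2$ is a nonnegative quadratic polynomial in the new vertex, with mean at least $k$. By (F2), the positive part of $\log(\sqrt k/\zeta_k)$ has $L^2$ norm at most $C$. So \eqref{eq:simplex} and Minkowski's inequality give
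\begin{equation}\label{eq:L2}
\bigl\|(H(f)-\HH(P_n))_+\bigr\|_{L^2}\le\tfrac12\log d!+Cd\le\tfrac d2\log d+Cd .
\end{equation}
This proves (a) when $\log n\le\log^2d$.

Otherwise, \eqref{eq:asym} applies with $\kappa=4$. By the Cauchy--Schwarz inequality and \eqref{eq:L2}, its exceptional event contributes at most
\[
\frac{n^{-2/d}}d\cdot Cd\log d=O\Bigl(\frac{\Lambda\log d}d\Bigr)
\]
to the expectation. All of these bounds are uniform in $f$.

(b) Since $-\log f$ is convex, the martingale pair for $P_n$ gives $\KL(\hat f_n\|f)\le d_X^2(\hat f_n,f)$. Jensen's inequality gives $\int(\hat f_nf)^{1/2}\ge\exp\{-\KL(\hat f_n\|f)/2\}$. By (a) and the concavity of $t\mapsto1-e^{-t}$,
\[
\E\,h^2(\hat f_n,f)\le1-e^{-(1+o(1))\Lambda/2}\le(1+o(1))(1-e^{-\Lambda/2}).
\]

For the lower bound, let $f$ be uniform on the unit ball. Let $v_n$ be the fraction of its volume that lies in the convex hull of the sample. The MLE is supported on that hull, so $h^2(\hat f_n,f)\ge1-\sqrt{v_n}$ by the Cauchy--Schwarz inequality.

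Fix the sample. Let $U$ be uniform on the unit sphere, and put $M=\max_i\ip{X_i}U_+$. Urysohn's inequality states that the volume radius of a convex body is at most the spherical mean of its support function. Hence $v_n\le(\E M)^d\le(\E M^2)^{d/2}$. For $t\in[0,1]$, the cap $\{u_1>t\}$ of the sphere lies in the half-ball of radius $\sqrt{1-t^2}$ with the same base. Comparing surface areas shows that it has probability at most $(1-t^2)^{(d-1)/2}$. Thus $\PP(1-M^2<s)\le ns^{(d-1)/2}$, and
\[
1-\E M^2\ge\int_0^1\bigl(1-ns^{(d-1)/2}\bigr)_+\,ds=\frac{d-1}{d+1}\,n^{-2/(d-1)}\sim n^{-2/d}.
\]
The last step uses $\log n=o(d^2)$. Therefore
\[
h^2(\hat f_n,f)\ge1-\exp\bigl\{-(1-o(1))\tfrac d4n^{-2/d}\bigr\}.
\]
If $n^{-2/d}\le d^{-1/2}$, then $\Lambda\sim\frac d2n^{-2/d}$, and this bound is asymptotic to $1-e^{-\Lambda/2}$. Otherwise both quantities tend to one.

(c) Theorem~\ref{thm:det} with $g=\phi_d$ gives $\E\HH(P_n)\le\gamma_d-\Lambda$. Facts (F1) and (F3) give $H(f)\ge-Cd$. So $\E\,d_X^2(\hat f_n,f)\ge\Lambda-Cd$ for every $f\in\F$. When $\log n=o(d)$, we have $\Lambda/d\to\infty$.
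\end{proof}

\subsection{Power of the Test}

Write $\Lambda=\Lambda_{m,d}$. For every numerator, the variable $L=\prod_{i\in\mathcal D_0}\hat f_1(X_i)/f^*(X_i)$ has mean at most one. For fixed $B$, the power tends to zero if $T\to0$ in probability, and it tends to one if $T\to\infty$ in probability. We also use $m\Lambda\ge\frac d2m^{1-2/d}\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:power}]
(a) Theorem~\ref{thm:det} gives
\[
T\le e^{-m\Lambda}\prod_{i\in\mathcal D_0}\frac{\hat f_1(X_i)}{g(X_i)}\le(Ae^{-\Lambda})^mL .
\]
So the average over splits has mean at most $(Ae^{-\Lambda})^m$. Apply Markov's inequality.

(b) Condition on a numerator that satisfies the two hypotheses. By Chebyshev's inequality, with probability at least $1-m^{-1/4}$,
\[
\frac1m\sum_{i\in\mathcal D_0}\log\hat f_1(X_i)\ge-H(f^*)-\KL(f^*\|\hat f_1)-m^{-1/8}.
\]
For $d\ge16$, we have $m^{-1/8}\le2\Lambda/d$. Combining this with \eqref{eq:asym} and \eqref{eq:logT} gives $\log T\ge(\varepsilon-o(1))m\Lambda$ with probability tending to one.
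\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
After a rigid motion, $f^*=p\otimes\phi_{d-1}$, where $p(t)=\frac12\phi_1(t-a)+\frac12\phi_1(t+a)$ and $a=\|\mu\|/2>1$.

\textbf{Step 1:} \textit{The size of $D$.}
The ratio of $\phi_1(t\pm a)$ to the $N(0,1+a^2)$ density has maximum $\sqrt{e(1+a^2)}\le2+\|\mu\|$. This gives the stated value of $A$, and also $D\le\log(2+\|\mu\|)$. In the other direction, use \eqref{eq:dual} with $Y\sim\mathrm{Unif}[-a,a]\otimes\phi_{d-1}$. Since $H(f^*)\le\gamma_d+\log2$, we obtain $D\ge\log\|\mu\|-\log(2\sqrt{2\pi e})$. Hence $|D-\log\|\mu\||\le3$ and $\log A\le D+3$.

\textbf{Step 2:} \textit{The log-concave projection.}
The function $(\log p)'(t)=a\tanh(at)-t$ is concave on $[0,\infty)$, vanishes at zero, and has positive slope there. So $p$ increases up to a mode $t_*>0$, and it is decreasing and log-concave beyond $t_*$. By the intermediate value theorem, some $b>t_*$ satisfies $\int_0^bp=b\,p(b)$. Let $q$ equal $p(b)$ on $[-b,b]$ and equal $p$ elsewhere. Then $q$ is a log-concave density, and $\int p\log q=\int q\log q$.

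Both densities are even, and $p-q$ changes sign once on $[0,b]$, from negative to positive. So $q$ precedes $p$ in convex order. By \eqref{eq:dual},
\[
\HH(P)\ge H(q\otimes\phi_{d-1})=-\int f^*\log(q\otimes\phi_{d-1})\ge\HH(P).
\]
Therefore $D=\KL(p\|q)$, which depends only on $\|\mu\|$. If $a$ stays bounded, then so does $b$, because $b\,p(b)\to0$ and $\int_0^bp\to1/2$ uniformly as $b\to\infty$. In that case $\log(p/q)$ is uniformly bounded.

\textbf{Step 3:} \textit{Proof of (a).}
Passing to subsequences, we may assume that $\Lambda\to\infty$ or that $\Lambda$ is bounded. In the first case, $Ae^{-\Lambda}\le e^{3-\varepsilon\Lambda}\to0$, and Theorem~\ref{thm:power}(a) applies.

In the second case, $a$ is bounded and $m^{-2/d}\to0$. Since $\log m=o(d^2)$, it follows that $\Lambda_{m,d-1}\sim\Lambda$. The product of $q$ with the log-concave MLE of the last $d-1$ coordinates belongs to $\F$. Applying Theorem~\ref{thm:det} to those coordinates gives
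\[
\frac1m\log T\le\frac1m\log L+\frac1m\sum_{i\in\mathcal D_0}\log\frac{p(X_i^{(1)})}{q(X_i^{(1)})}-\Lambda_{m,d-1}
\le D-(1-o(1))\Lambda+O_P(m^{-1/2}).
\]
Since $m^{-1/2}=o(\Lambda)$, we conclude that $T\to0$ in probability.

\textbf{Step 4:} \textit{Proof of (b) when $\log m>\log^2d$.}
Jensen's inequality gives $\E|\ip uX|\ge\sqrt{2/\pi}\,\max(\|u\|,a|u_1|)$, while $\operatorname{Var}\ip uX=\|u\|^2+a^2u_1^2$. So Assumption~\ref{as:kappa} holds with $\kappa=2$. If $G\sim N(0,I_d)$ is the deviation of $X$ from the mean of its component, then
\begin{equation}\label{eq:logf}
\log\phi_d(G)-\log2\le\log f^*(X)\le\log\phi_d(0).
\end{equation}
Hence $\operatorname{Var}\log f^*(X)\le Cd^2\le\sqrt m$ for large $d$. Theorem~\ref{thm:power}(b) applies.

\textbf{Step 5:} \textit{Proof of (b) when $\log m\le\log^2d$.}
For $d+1$ observations, $d!$ times the volume of their simplex is the absolute determinant of a square matrix. Its columns are the all-ones vector, the vector of first coordinates, and $d-1$ independent standard normal vectors. Orthogonalizing the columns in this order shows that, for any two of the observations,
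\[
d!\,\vol\ge|X_i^{(1)}-X_j^{(1)}|\prod_{k=1}^{d-1}\chi_k ,
\]
where $\chi_k$ has the chi distribution with $k$ degrees of freedom. Choose $i$ and $j$ from different components whenever both components are present. Apply (F2) to each factor, conditionally on the component labels. Then \eqref{eq:simplex} gives
\[
\HH(P_m)\ge(1-\omega)\log\|\mu\|-\tfrac d2\log d-O_P(d),
\]
where $\omega$ is the fraction of subsets that lie in a single component. We have $\E\omega=2^{-d}$. By \eqref{eq:logf}, the last term in \eqref{eq:logT} is $O_P(d)$ for the full oracle. Finally, $\Lambda\sim\frac d2\log d$ and $\log\|\mu\|\ge(1+\varepsilon)\Lambda-3$. Thus $\log T\ge\varepsilon m\Lambda/2$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The infimum that defines $\HH(p)$ is attained, so $\HH(p)>H(p)$. By \eqref{eq:phi}, $\Phi_p(R)$ tends to $-\infty$ as $R\to0$ and exceeds $H(p)$ for large $R$. A concave nondecreasing function is strictly increasing wherever it is below its supremum. So $R^*$ exists and is unique, and $\Phi_p(R)-H(p)$ has the sign of $R-R^*$. By \eqref{eq:logT}, Theorem~\ref{thm:prod} and the law of large numbers,
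\[
\log T=\log L+md\,\{\Phi_p(R)-H(p)+o_P(1)\}.
\]
We have $L=O_P(1)$ for every numerator and $L=1$ for the full oracle. Both claims follow.
\end{proof}

\end{document}
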